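# The Last-Iterate Exponent of a Constant-Parameter Hybrid Proximal Method for Monotone Problems in ℝⁿ Is of Order 1/n

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hybrid method of Mordukhovich, Panicucci, Pappalardo and Passacantando, which alternates a proximal step for an equilibrium problem with an extragradient step for a variational inequality. We assume that both problems are monotone and have a common solution, that the operator is Lipschitz continuous, and that the parameters are constant. With exact proximal steps, we prove that the worst-case residual of the $N$th iterate in $\mathbb R^n$ decays as a power of $N$ whose exponent is of exact order $1/n$. The upper estimate follows from a packing argument and extends to inexact steps. For large $n$, the lower estimate is exhibited at infinitely many iterations by a single problem, in which the equilibrium problem minimizes the square of one coordinate. In contrast, either step used alone has exponent at least $1/2$ in every dimension.

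**Keywords:** equilibrium problems, variational inequalities, hybrid proximal point methods, extragradient methods, last-iterate convergence, lower bounds.

## 1 Introduction

The proximal point method (PPM) [9, 12] and the extragradient method [8] are well understood for a single monotone problem. With constant steps, the residual of the $N$th iterate is $O(N^{-1/2})$ uniformly in the dimension; see [2] for the former method and [3, 4, 5] for the latter. Schemes that interlace extragradient steps with steps for a second problem go back at least to [11]. Mordukhovich, Panicucci, Pappalardo and Passacantando [10] proposed such a scheme, their Algorithm 1, for an equilibrium problem (EP) and a variational inequality problem (VIP). They proved its convergence in $\mathbb R^n$ under pseudomonotonicity and gave no rate. The usual rate analysis for averaged mappings does not apply: Gorbunov, Loizou and Gidel [5, Theorem 3.2] showed that an extragradient step can increase the distance between two points, even for a cocoercive operator.

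In this paper we determine how far the convergence theorem of [10] can be made quantitative when the parameters are constant. Under pseudomonotonicity there is no uniform last-iterate rate, even on the line. Under monotonicity *there is a polynomial rate in each fixed dimension $n$, and its best exponent is of order $1/n$*. To our knowledge, neither half of this statement was known. The closest results we know are those of [3, 5], which concern one problem and do not depend on the dimension. Dimension-dependent last-iterate bounds of another kind were found for the subgradient method in [1], and total boundedness was used in [7] to obtain rates of metastability for Fejér monotone sequences. Our examples use the known device of prescribing the values of a cocoercive operator and then extending them; cf. [5, 13].

The setting is as follows. Let $C\subset\mathbb R^n$ be closed and convex, let $f\colon C\times C\to\mathbb R$ satisfy $f(x,x)=0$, and let $F\colon C\to\mathbb R^n$. We look for $\bar x\in C$ such that
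$$f(\bar x,y)\ge0\quad\text{for all }y\in C,\tag{EP}$$
$$\langle F(\bar x),y-\bar x\rangle\ge0\quad\text{for all }y\in C.\tag{VIP}$$
The set of common solutions is denoted by $\mathcal S$. Fix $\alpha,\gamma,L>0$ and $\beta,\delta\in(0,1)$ with $\gamma L<1$, and put
$$\ell:=\gamma L,\qquad\kappa:=1-\ell^2,\qquad\tau:=1-\delta .$$
Our standing assumption is the following.

**(A)** The set $\mathcal S$ is nonempty, $F$ is monotone and $L$-Lipschitz on $C$, and $f(x,y)+f(y,x)\le0$ on $C\times C$. For each $x\in C$ there is $Jx\in C$ solving the auxiliary problem
$$f(Jx,y)+\alpha\langle Jx-x,y-Jx\rangle\ge0\quad\text{for all }y\in C.\tag{1}$$

Monotonicity makes $Jx$ unique. Accuracy is measured by the residual
$$r(x):=\max\{\|x-Jx\|,\ \|x-P_C(x-\gamma F(x))\|\},$$
where $P_C$ is the projection onto $C$. It vanishes exactly on $\mathcal S$.

Let $\mathcal W(n,N)$ be the supremum of $r(x_N)/\operatorname{dist}(x_0,\mathcal S)$ over all problems in $\mathbb R^n$ satisfying (A) and all $x_0\in C\setminus\mathcal S$, the proximal steps being exact. Define
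$$\vartheta_n:=\sup\{\vartheta:\ \mathcal W(n,N)=O(N^{-\vartheta})\text{ as }N\to\infty\}.$$
Our main conclusion is that, for all $n\ge1$ and all parameters as above,
$$\frac{\kappa^3}{1600\,n}\le\vartheta_n\le\frac{528}{n}.\tag{2}$$
We also obtain two-sided estimates of $\mathcal W(n,N)$ that are uniform in $n$ and $N$. Throughout, $c$ and $K$ are positive constants that depend only on $\alpha,\beta,\delta,\ell$ and may change from line to line. Numbered constants are of the same kind but stay fixed.

Section 2 recalls the algorithm, proves the upper estimate, and shows that this estimate fails under pseudomonotonicity. Section 3 constructs the slowly convergent examples and derives (2).

## 2 Upper Estimates for the Hybrid PPM

Here is the method of [10] with constant parameters and without its stopping test.

**Algorithm 1**

1. **(Initial Step).** Take $x_0\in C$ and tolerances $\varepsilon_k\ge0$ with $\sum_k\varepsilon_k<\infty$.
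2. **(Proximal Step).** Take $y_k\in C$ with $\|y_k-Jx_k\|\le\varepsilon_k$, and put $z_k:=\beta x_k+(1-\beta)y_k$.
3. **(Extragradient Step).** Put $\bar v_k:=P_C(z_k-\gamma F(z_k))$ and $v_k:=P_C(z_k-\gamma F(\bar v_k))$.
4. **(Update).** Put $x_{k+1}:=\delta x_k+\tau v_k$ and return to Step 2.

The proof below rests on an alternative. Going backward from time $N$, either the accumulated squared residual grows, or the trajectory visits many new, well-separated points. In $\mathbb R^n$ the second possibility is limited by volume.

**Theorem 2.1. (last-iterate upper estimate).** *Assume (A), let $\bar x\in\mathcal S$, and put $R:=\|x_0-\bar x\|+3\sum_k\varepsilon_k$. Then for all $n\ge1$ and $N\ge3$,*
$$r(x_N)\le KR\min\big\{N^{-\kappa^3/(1600n)},\ (\log N)^{-c}\big\}+K\Big(R\sum_{k\ge N/2}\varepsilon_k\Big)^{1/2}.$$

**Proof.** *Step 1: a two-point inequality.* For $x\in C$ let $z,\bar v,v$ and $Tx$ be the points produced by one exact iteration. Put
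$$e:=x-Jx,\qquad s:=\|z-\bar v\|,\qquad \rho(x)^2:=\tau\big((1-\beta^2)\|e\|^2+s^2\big).$$
We have $z=x-(1-\beta)e$ and $\|v-\bar v\|\le\ell s$, and the mapping $x\mapsto x-P_C(x-\gamma F(x))$ is 3-Lipschitz. Hence
$$r(x)\le K\rho(x),\qquad\|Tx-x\|\le K\rho(x).\tag{3}$$
Use primes for the objects associated with a second point $x'\in C$. We claim that
$$\|Tx-Tx'\|^2\le\|x-x'\|^2-\kappa(\rho^2+\rho'^2)+4\rho\rho'.\tag{4}$$

Adding (1) for $x$ with $y=Jx'$ to (1) for $x'$ with $y=Jx$ gives $\langle e-e',x-x'\rangle\ge\|e-e'\|^2$. Therefore
$$\|z-z'\|^2\le\|x-x'\|^2-(1-\beta^2)(\|e\|-\|e'\|)^2.\tag{5}$$
For $y\in C$, the projection inequalities for $v$ and $\bar v$ give
$$\|v-y\|^2\le\|z-y\|^2-\|z-v\|^2+2\gamma\langle F(\bar v),y-v\rangle,$$
$$-\|z-v\|^2+2\gamma\langle F(\bar v),\bar v-v\rangle\le-s^2-\|v-\bar v\|^2+2\ell s\|v-\bar v\|\le-\kappa s^2 .$$
Thus $\|v-y\|^2\le\|z-y\|^2-2\gamma\langle F(\bar v),\bar v-y\rangle-\kappa s^2$. Take $y=\bar v'$, add the symmetric inequality, and use the monotonicity of $F$:
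$$\|v-\bar v'\|^2+\|v'-\bar v\|^2\le\|z-\bar v'\|^2+\|z'-\bar v\|^2-\kappa(s^2+s'^2).$$
Apply the identity
$$\|u-\bar v'\|^2+\|u'-\bar v\|^2=\|u-u'\|^2+\|\bar v-\bar v'\|^2+2\langle u-\bar v,u'-\bar v'\rangle$$
to $(u,u')=(v,v')$ and to $(u,u')=(z,z')$. This yields
$$\|v-v'\|^2\le\|z-z'\|^2-\kappa(s^2+s'^2)+4ss'.\tag{6}$$
Now (4) follows from (5), (6), the convexity of $\|\cdot\|^2$, and the Cauchy–Schwarz inequality.

*Step 2: estimates along the sequence.* Write $\rho_k:=\rho(x_k)$. The mapping $z\mapsto v$ is 3-Lipschitz, so $\|x_{k+1}-Tx_k\|\le3\varepsilon_k$. Inequality (4) with $x'=\bar x$ shows that all $x_k$ and $Tx_k$ lie within distance $R$ of $\bar x$, and that
$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\kappa\rho_k^2+6R\varepsilon_k .$$
Consequently
$$\sum_k\rho_k^2\le3R^2/\kappa.\tag{7}$$
Since $4\rho\rho'\le\frac\kappa2\rho^2+\frac8\kappa\rho'^2$, inequality (4) also gives
$$\|x_{k+1}-x_{j+1}\|^2\le\|x_k-x_j\|^2-\tfrac\kappa2\rho_k^2+\tfrac8\kappa\rho_j^2+12R(\varepsilon_k+\varepsilon_j).\tag{8}$$

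Put $E:=24R\sum_{k\ge N/2}\varepsilon_k$. If $\kappa\rho_N^2\le8E$, the theorem follows from (3). Assume therefore that $E<\kappa\rho_N^2/8$. For $1\le m\le N':=\lfloor N/2\rfloor+1$ define
$$B(m):=\{N-m+1,\dots,N\},\qquad S(m):=\sum_{k\in B(m)}\rho_k^2 .$$

Let $m\le M\le N'$. Suppose that $j,k\in B(M)$ and $j+m\le k\le N-m+1$. Sum (8) over the pairs $(k+l,j+l)$ with $0\le l\le N-k$. The first indices cover $B(m)$ and the second indices avoid it, so
$$\|x_k-x_j\|^2\ge\tfrac{3\kappa}8S(m)-\tfrac8\kappa\big(S(M)-S(m)\big).\tag{9}$$
If $h\ge0$ and $j,k,j-h,k-h\in B(M)$, summing (8) over $h$ steps gives
$$\|x_{k-h}-x_{j-h}\|^2\ge\|x_k-x_j\|^2-\tfrac9\kappa S(M).\tag{10}$$

*Step 3: the packing argument.* Let $P(m,\eta)$ be the largest size of a set of indices in $B(m)$ whose iterates are at pairwise distances at least $\eta$. A ball of radius $\eta'$ contains at most $(1+2\eta'/\eta)^n$ such points. Passing to a maximal $\eta'$-separated subset therefore gives
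$$P(m,\eta')\ge\Big(\frac{\eta}{3\eta'}\Big)^nP(m,\eta)\qquad\text{for }\eta'\ge\eta.\tag{11}$$
Put $H:=\lceil216/\kappa\rceil$, $q:=2H^n$, and $t:=\lfloor\log N'/\log q\rfloor$. For $0\le i\le t$ define
$$\sigma_i:=S(q^i)^{1/2},\qquad P_i:=P\big(q^i,4\sigma_i/\sqrt\kappa\big),\qquad V_i:=\sigma_iP_i^{1/n}.$$
Then $V_0=\rho_N$, and (11) gives $V_{i+1}\ge V_i/3$. The volume bound and (7) give $V_t\le\sigma_t+R\le KR$.

Call $i<t$ *flat* if $\sigma_{i+1}^2\le(1+\kappa^2/64)\sigma_i^2$. Let $i$ be flat, put $m=q^i$, and let $Z\subset B(m)$ realize $P_i$. The $H^n$ translates
$$Z-m,\quad Z-3m,\quad\dots,\quad Z-(q-1)m$$
lie in $B(qm)\setminus B(m)$. Within one translate, squared distances are at least $(16-10)\sigma_i^2/\kappa$ by (10). Indices in different translates differ by more than $m$, so their squared distances are at least $\kappa\sigma_i^2/4$ by (9). Hence
$$P(qm,\sqrt\kappa\,\sigma_i/2)\ge H^nP_i,$$
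and (11) yields $V_{i+1}\ge(H\kappa/24)V_i\ge9V_i$.

If at least half of the indices $i<t$ are flat, then $3^{t/2}\rho_N\le V_t\le KR$. Otherwise $(1+\kappa^2/64)^{t/4}\rho_N\le\sigma_t\le KR$. In both cases
$$\rho_N\le KR\,(1+\kappa^2/64)^{-t/4}.$$
Finally, $\log(1+\kappa^2/64)\ge\kappa^2/65$ and $\log q\le n\log(434/\kappa)\le6.1\,n/\kappa$. This gives $\rho_N\le KRN^{-\kappa^3/(1600n)}$.

*Step 4: the estimate without $n$.* Let $M=m^2+m\le N'$, and split $B(M)\setminus B(m)$ into $m$ runs of $m$ consecutive indices. On one run, starting at some $j$, the sum of the $\rho_l^2$ is at most $(S(M)-S(m))/m$. By (3) and the Cauchy–Schwarz inequality,
$$\|x_{j+m}-x_j\|^2\le K\big(S(M)-S(m)\big)+E/4 .$$
Comparison with (9) gives $S(m^2+m)\ge(1+c)S(m)$. Starting from $m=1$, this can be applied $\lfloor\log_2\log_2N'\rfloor$ times. By (7) we obtain $\rho_N\le KR(\log N)^{-c}$, and (3) completes the proof. △

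**Remark 2.1. (best and last iterates).** By (3) and (7), $\min_{k\le N}r(x_k)\le KR/\sqrt N$. A stopping test based on $r$ is therefore met quickly. The question studied here is how late the residual can become large again.

**Remark 2.2. (two proximal steps).** Algorithm 2 of [10], applied with $g(x,y)=\langle F(x),y-x\rangle$, replaces the extragradient step by a proximal one. With constant parameters and exact steps its iteration mapping is averaged, so $\|x_{N+1}-x_N\|=O(R/\sqrt N)$. The squares of both proximal displacements at step $N$ are bounded by a multiple of
$$\|x_N-\bar x\|^2-\|x_{N+1}-\bar x\|^2\le2R\|x_{N+1}-x_N\|.$$
This standard argument gives $r(x_N)=O(RN^{-1/4})$ in every dimension. The dependence on $n$ in (2) is thus caused by the extragradient step.

### 2.1 A pseudomonotone example

**Example 2.1.** Let $n=1$, $f=0$, $F(x)=L\min\{x,1-x\}$, and $\varepsilon_k=0$. On $[0,1]$ the iteration mapping $T$ is continuous and satisfies $0\le Tx\le x$, $T1=1$, and $T(1/2)<1/2$. For each $N\ge1$ there is therefore $x_0\in(1/2,1)$ with $T^Nx_0=1/2$.

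Take $C=[0,x_0]$, which does not change the iterates. Since $F(0)=0$ and $F>0$ on $C\setminus\{0\}$, the mapping $F$ is pseudomonotone on $C$ and $\mathcal S=\{0\}$. All hypotheses of [10, Theorem 2.1] hold, while $\operatorname{dist}(x_0,\mathcal S)<1$ and $r(x_N)=\ell/2$. Those hypotheses alone thus imply no uniform last-iterate rate.

## 3 Lower Estimates for the Hybrid PPM

In this section $C=\mathbb R^n$, $\varepsilon_k=0$, and
$$f(x,y)=\tfrac12\big((y^{(1)})^2-(x^{(1)})^2\big),\tag{12}$$
where $x^{(1)}$ is the first coordinate. The mapping $J$ multiplies this coordinate by $\alpha/(1+\alpha)$ and fixes the others. Thus $r(x)\ge|x^{(1)}|/(1+\alpha)$, and the Proximal Step multiplies the first coordinate by $1-\mu$, where $\mu:=(1-\beta)/(1+\alpha)$.

**Theorem 3.1. (slow convergence in a fixed dimension).** *There are $a,c>0$, depending only on $\alpha,\beta,\delta,\ell$, with the following property. For every $n\ge112$ and $N\ge256$ there are a monotone $L$-Lipschitz mapping $F\colon\mathbb R^n\to\mathbb R^n$ with $F(0)=0$ and a point $x_0\notin\mathcal S$ such that exact Algorithm 1 for (12) satisfies*
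$$r(x_k)\ge c\,n^{-a}k^{-528/n}\|x_0\|$$
*for $k=N$ and for infinitely many other $k$. The mapping $F$ can be chosen $1/L$-cocoercive.*

The idea is as follows. In the first coordinate the two steps of the algorithm can nearly cancel, so this coordinate can stay large while hardly moving. During that time $z_k$ and $\bar v_k$ are far apart, which creates slack in the monotonicity inequalities. We spend the slack to build up a rotation in other coordinates over about $m^2$ iterations. Damping this rotation within about $m$ iterations then permits a shorter and higher peak of the first coordinate, and the process is repeated. Four lemmas prepare the proof.

A *node* is a pair $p=(k,\sigma)$ with $k\ge0$ and $\sigma\in\{0,1\}$. It stands for $z_k$ if $\sigma=0$ and for $\bar v_k$ if $\sigma=1$. One more node $*$ stands for the solution $0$. It has time $k=\infty$, at which all sequences are set to zero. Below, $p$ and $q$ are distinct nodes with times $k$ and $j$. The pair is *mixed* if one node has $\sigma=0$ and the other has $\sigma=1$. All other pairs, including those containing $*$, are *pure*; for them $k\ne j$. We write $\dot w_k:=w_{k+1}-w_k$.

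A *block* is a family $(X_p,G_p)$ of pairs of vectors with $X_*=G_*=0$. Its *kernel* is
$$Q(p,q):=\langle G_p-G_q,X_p-X_q\rangle-\ell^{-1}\|G_p-G_q\|^2 .$$
Kernels add under orthogonal direct sums. We use two kinds of blocks.

- The *leading block* of a real sequence $t_k$ is given, with $\mu':=2\mu/(2-\ell)$, by
$$X_{k,0}=(1-\mu)t_k,\quad G_{k,0}=-\mu't_k,\quad X_{k,1}=(1-\mu+\mu')t_k,\quad G_{k,1}=-\mu t_k-\dot t_k/\tau .$$
- The *free block* of two vector sequences $u_k,g_k$ is given by
$$X_{k,0}=u_k,\quad G_{k,0}=g_k,\quad X_{k,1}=u_k-g_k,\quad G_{k,1}=-\dot u_k/\tau .$$

Sums and direct sums of free blocks are free. A free block is *slow* if $g_k=-\dot u_k/\tau$. Then $G_{k,\sigma}=g_k$ and $X_{k,\sigma}=u_k-\sigma g_k$, so
$$Q(p,q)\ge\langle g_k-g_j,u_k-u_j\rangle-K(\|g_k\|^2+\|g_j\|^2).\tag{13}$$

**Lemma 3.1. (realization).** *Suppose that the direct sum of a leading block and a free block in $\mathbb R^{n-1}$ has nonnegative kernel. Then there is a $1/L$-cocoercive mapping $F$ with $F(0)=0$ for which $x_k=(t_k,u_k)$ is the sequence generated by Algorithm 1.*

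**Proof.** The inequalities $Q\ge0$ say exactly that $X_p\mapsto X_p-2G_p/\ell$ is well defined and nonexpansive. By Kirszbraun's theorem [6], a nonexpansive mapping from a subset of $\mathbb R^n$ into $\mathbb R^n$ has a nonexpansive extension $U$ to the whole space. Then $F:=\frac L2(\mathrm{Id}-U)$ is $1/L$-cocoercive, hence monotone and $L$-Lipschitz, and $\gamma F(X_p)=G_p$. Induction gives $z_k=X_{k,0}$, $\bar v_k=X_{k,1}$, and
$$x_{k+1}=\delta x_k+\tau(X_{k,0}-G_{k,1})=(t_{k+1},u_{k+1}).\qquad\triangle$$

Put $\theta:=\ell^2\tau/32$ and $c_0:=\theta/28$. Identify $\mathbb C^d$ with $\mathbb R^{2d}$. For $\omega\in[\theta,2\theta]^d$ consider the curve of unit vectors
$$\xi(s):=d^{-1/2}\big(e^{\mathrm i\omega_1s},\dots,e^{\mathrm i\omega_ds}\big).$$
The next lemma is the usual volume argument of metric Diophantine approximation.

**Lemma 3.2. (choice of frequencies).** *For all integers $d,m\ge1$ there is $\omega\in[\theta,2\theta]^d$ such that*
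$$\|\xi(k/m)-\xi(j/m)\|\ge c_0|k-j|^{-2/d}\min\{1,|k-j|/m\}\quad\text{for all integers }k\ne j.$$

**Proof.** The left side depends only on $h=|k-j|$. For $h<m$ the inequality holds for every $\omega$, because $|e^{\mathrm i\phi}-1|\ge2|\phi|/\pi$ on $[-\pi,\pi]$.

Now choose $\omega$ uniformly at random and let $h\ge m$. The angles $\omega_lh/m$, reduced to $[-\pi,\pi)$, are independent and have densities at most $2/\theta$. If the left side is at most $\eta$, the vector of these angles lies in a ball of radius $\pi\eta\sqrt d/2$, whose volume is at most $(7\eta)^d$. Hence the inequality fails for a given $h$ with probability at most $(14c_0/\theta)^dh^{-2}\le h^{-2}/2$. These probabilities sum to less than one. △

Given a nonnegative sequence $w$ and a curve $\xi$, the associated *oscillator* is the free block with
$$u_k=\varkappa\,w_k\xi(k),\qquad g_k=\zeta u_k,\qquad\zeta:=\ell(1+\mathrm i)/4,$$
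where the constant $\varkappa\in(0,1]$ is fixed in the next lemma. Define
$$D(w):=\begin{cases}(w_k-w_j)^2+w_kw_j\|\xi(k)-\xi(j)\|^2&\text{for pure pairs},\\ w_k^2+w_j^2&\text{for mixed pairs}.\end{cases}$$

**Lemma 3.3. (slack created by the extragradient step).** *There are constants $\varkappa,c_1,K_1$ with the following property. Let $w^i$ be nonnegative sequences, only finitely many of which are nonzero at any given time, each with its own curve $\xi$. Put $t_k:=(\sum_i(w_k^i)^2)^{1/2}$. Then the sum of the kernels of the leading block of $t$ and of all the oscillators is at least $\sum_i\Gamma(w^i)$, where*
$$\Gamma(w):=c_1D(w)-K_1\big[(w_k-w_j)^2+\dot w_k^2+\dot w_j^2\big].$$

**Proof.** Consider first the leading block, and put $Z:=|t_k-t_j|+|\dot t_k|+|\dot t_j|$. For a pure pair, both $X_p-X_q$ and $G_p-G_q$ are $O(Z)$. For $p=(k,1)$ and $q=(j,0)$, the identity $\mu'-\mu=\ell\mu'/2$ gives
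$$X_p-X_q=\mu't_k+O(Z),\qquad G_p-G_q=\tfrac\ell2\mu't_k+O(Z).$$
The main term of $Q$ is then $\ell\mu'^2t_k^2/4$. By Young's inequality,
$$Q\ge c\,(t_k^2+t_j^2)\mathbf 1_{\rm mixed}-K\big[(t_k-t_j)^2+\dot t_k^2+\dot t_j^2\big].\tag{14}$$
By the triangle inequality in the index $i$, the bracket is at most the sum of the corresponding brackets for the $w^i$.

Consider next one oscillator. For a pure pair with $\sigma=0$,
$$Q=\big(\operatorname{Re}\zeta-|\zeta|^2/\ell\big)\|u_k-u_j\|^2=\tfrac\ell8\|u_k-u_j\|^2 .$$
For $\sigma=1$ we have $X_{k,1}=(1-\zeta)u_k$ and
$$G_{k,1}=\operatorname{diag}(b_l)\,u_k-\varkappa\dot w_k\xi(k+1)/\tau,\qquad b_l:=(1-e^{\mathrm i\omega_l})/\tau .$$
Since $\theta\le\omega_l\le\ell^2\tau/16$,
$$\operatorname{Re}\big(b_l(1-\bar\zeta)\big)-\frac{|b_l|^2}\ell\ge\frac{\ell\sin\omega_l}{4\tau}-\frac{\omega_l^2}{\tau^2\ell}\ge\frac{\ell\theta}{16\tau}.$$
Moreover, $\|u_k-u_j\|^2=\varkappa^2D(w)$ for pure pairs. Young's inequality therefore gives, for all pure pairs,
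$$Q\ge\varkappa^2\big[cD(w)-K(\dot w_k^2+\dot w_j^2)\big].$$
For mixed pairs we use only the crude bound $Q\ge-\varkappa^2K(w_k^2+w_j^2+\dot w_k^2+\dot w_j^2)$. Choose $\varkappa$ so small that the terms $w_k^2+w_j^2$ consume at most half of the positive term in (14), and sum over $i$. △

The next block pays for the term $(w_k-w_j)^2$ in $\Gamma(w)$ when $w$ is a peak of width $m$. Its own cost is spread over $m^2$ iterations.

**Lemma 3.4. (reservoir).** *Let $d\ge1$, $m\ge16$, and $N\ge m^2$ be integers, and put*
$$\nu:=c_0m^{-4/d},\qquad\psi_k:=(1-|k-N|/m)_+,\qquad I:=\{k:|k-N|\le m^2/2\}.$$
*There is a slow block in $\mathbb C^d$ that vanishes at times outside $I$, has $\|u_k\|\le1$, and satisfies*
$$Q\ge\frac{\nu^4}{64m}(\psi_k-\psi_j)^2-\frac K{m^2}\big(\mathbf 1_I(k)+\mathbf 1_I(j)\big).$$

**Proof.** Let $\phi(s):=\min\{1,(2-|s|)_+\}$ and define
$$\chi_k:=\phi\Big(\frac{k-N}m\Big),\qquad a_k:=\frac{\nu^2\chi_k}{16m},\qquad A_k:=\phi\Big(\frac{5(k-N)}{m^2}\Big)\Big(1-\sum_{l<k}a_l\Big).$$
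We have $\sum_la_l\le\nu^2/4$, and the first factor of $A_k$ equals one for $|k-N|\le3m$. Thus $0\le A_k\le1$ for all $k$, and $A_k\ge1-\nu^2/4$ for $|k-N|\le3m$. Also $A_k=A_{k+1}=0$ for $k\notin I$, and
$$A_k-A_{k+1}=a_k+O(m^{-2})\mathbf 1_I(k).$$

Take $\xi$ from Lemma 3.2 for this $m$, and put $\eta_k:=\xi(k/m)$ and $u_k:=A_k\eta_k$. Then $\eta_{k+1}=V\eta_k$ for a unitary $V$ with $\|\mathrm{Id}-V\|\le1/m$. Hence
$$\tau g_k=(\mathrm{Id}-V)u_k+a_k\eta_k+O(m^{-2})\mathbf 1_I(k),\qquad\|g_k\|\le\frac Km\mathbf 1_I(k).$$
The operator $\mathrm{Id}-V$ is monotone, so (13) gives
$$Q\ge\frac\Theta\tau-\frac K{m^2}\big(\mathbf 1_I(k)+\mathbf 1_I(j)\big),\qquad\Theta:=\langle a_k\eta_k-a_j\eta_j,\,A_k\eta_k-A_j\eta_j\rangle .$$
Put $h:=\min\{1,|k-j|/m\}$. We claim that
$$\Theta\ge\tfrac14\nu^2h^2(a_k+a_j).\tag{15}$$
This proves the lemma, because $(\psi_k-\psi_j)^2\le h^2(\chi_k+\chi_j)$.

If $a_k=a_j=0$, then (15) is trivial, so assume by symmetry that $a_k>0$. If $j\notin I$, then $\Theta=a_kA_k\ge3a_k/4$ and (15) holds. If $j\in I$, then $|k-j|\le m^2$, and Lemma 3.2 gives $\Delta:=\|\eta_k-\eta_j\|^2\ge\nu^2h^2$. Two cases remain.

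For $|k-j|\ge m$, write
$$\Theta=a_k\big[A_k-A_j(1-\Delta/2)\big]+a_j\big[A_j-A_k(1-\Delta/2)\big].$$
Each bracket with a nonzero coefficient is at least $(1-\nu^2/4)-(1-\nu^2/2)=\nu^2/4$.

For $|k-j|<m$, both indices are within $3m$ of $N$, and $\chi$ is monotone between them. Hence $|A_k-A_j|\le mh(a_k+a_j)$, $|a_k-a_j|\le\nu^2h/(16m)$, and $A_k,A_j\ge3/4$. It follows that
$$\Theta=(a_k-a_j)(A_k-A_j)+\tfrac12(a_kA_j+a_jA_k)\Delta\ge\big(\tfrac38-\tfrac1{16}\big)\nu^2h^2(a_k+a_j).$$
This proves (15). △

**Proof of Theorem 3.1.** Put $d:=\lfloor n/14\rfloor$, so that $d\ge8$ and $d\ge n/16$. We construct sequences $w^i$ and slow blocks, and let $t$ be as in Lemma 3.3. All oscillators use frequencies given by Lemma 3.2 with $m=1$.

*Step 1: a background with positive slack.* Write $\hat k:=k+k_0$, where $k_0\ge1$ will be fixed below. Take $w_k:=\hat k^{-1/2-1/d}$ with an oscillator in $\mathbb C^d$. Add the scalar slow block with
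$$u_k:=\Lambda_0\,d\,\hat k^{-1/d},\qquad\Lambda_0^2:=8K_1 .$$
Let $k\le j\le\infty$ and $y:=1-\hat k/\hat j$. Then $w_ky/2\le w_k-w_j\le w_ky$.

For a pure pair with $y\ge1/2$, this gives $D(w)\ge w_k^2/16$. For a pure pair with $y<1/2$, we have $w_j\ge w_k/2$ and $j-k<\hat k$, so Lemma 3.2 gives $D(w)\ge c_0^2w_k^2\hat k^{-4/d}/2$. For a mixed pair, $D(w)\ge w_k^2$. In all cases
$$D(w)\ge c\,\hat k^{-1-6/d}.$$

For the slow block, $\tau g_k=\Lambda_0\int_0^1(\hat k+s)^{-1-1/d}ds$. Since $1-(\hat k+s)/(\hat j+s)\ge y/2$, we obtain
$$g_k-g_j\ge\Lambda_0\hat k^{-1-1/d}y/8,\qquad u_k-u_j\ge\Lambda_0\hat k^{-1/d}y .$$
Therefore $(g_k-g_j)(u_k-u_j)\ge K_1(w_k-w_j)^2$. The remaining error terms in $\Gamma(w)$ and in (13) are at most $K\hat k^{-2}$. As $6/d\le3/4$, a sufficiently large $k_0$, independent of $d$, yields
$$\Gamma(w)+Q_{\rm slow}\ge2(\pi_k+\pi_j),\qquad\pi_k:=c_2(k+1)^{-1-6/d}.\tag{16}$$

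*Step 2: one stage.* Take the data of Lemma 3.4, with a dimension $d'$ in place of $d$, and a height $W>0$. A *stage* consists of the sequence $w_k:=W\psi_k$, its oscillator in $\mathbb C^{d'}$, and the reservoir multiplied by $\Lambda$, where
$$\Lambda^2:=64K_1W^2m/\nu^4 .$$
If $w_kw_j>0$, then $|k-j|\le m^2$. Lemma 3.2 therefore gives $D(w)\ge\frac12\nu^2(w_k^2+w_j^2)$ for all pairs. Also $|\dot w_k|\le(W/m)\mathbf 1_I(k)$. With $c_3:=c_1/8$ and a constant $K_2\ge c_3$, we get
$$\Gamma(w)+Q_{\rm res}\ge4c_3\nu^2(w_k^2+w_j^2)-\frac{K_2W^2}{m\nu^4}\big(\mathbf 1_I(k)+\mathbf 1_I(j)\big).\tag{17}$$
The right side is a sum of one contribution from time $k$ and one from time $j$. A stage thus *gains* at least $c_3\nu^2W^2$ at each time within $m/2$ of $N$. It *costs* $K_2W^2/(m\nu^4)$ at each time within $m^2/2$ of $N$.

*Step 3: a burst at time $N$.* Put $m_0:=N$ and $m_{i+1}:=\lfloor\sqrt{m_i}\rfloor$. Let $s\ge1$ be the largest integer with $m_s\ge16$ and $s\le\lceil\log_2d\rceil$. Then
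$$m_i\le N^{2^{-i}},\qquad m_s\le256N^{1/d}.$$
For $1\le i\le s$ use a stage centered at $N$ with
$$m=m_i,\qquad d'=d_i:=\lceil2^{-i/2}d\rceil,\qquad\nu=\nu_i:=c_0m_i^{-4/d_i},$$
and place these stages in mutually orthogonal coordinates. Their heights are defined recursively by
$$\lambda_0:=\min_{|k-N|\le N/2}\pi_k,\qquad\frac{K_2W_i^2}{m_i\nu_i^4}=\lambda_{i-1},\qquad\lambda_i:=c_3\nu_i^2W_i^2 .$$
Since $m_i^2\le m_{i-1}$, the cost of stage $i\ge2$ is covered at every time by the gain of stage $i-1$. The cost of stage 1 at time $k$ is at most $\pi_k$, and it vanishes outside $[N/2,3N/2]$.

The numbers $E_i:=m_i\lambda_i$ satisfy $cN^{-6/d}\le E_0\le KN^{-6/d}$ and
$$E_i=\frac{c_3}{K_2}\,\nu_i^6\,\frac{m_i^2}{m_{i-1}}\,E_{i-1},\qquad\frac12\le\frac{m_i^2}{m_{i-1}}\le1.\tag{18}$$
Furthermore,
$$\sum_{i=1}^s\frac{24\cdot2^{-i}}{d_i}\le\frac{24}d\sum_{i\ge1}2^{-i/2}<\frac{58}d .$$
Thus $E_s\ge c^{s+1}N^{-64/d}$. Since $W_s^2\ge E_s/(c_3m_s)$ and $s\le1+\log_2d$, there is a constant $a_0$ such that
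$$t_N\ge W_s\ge c\,d^{-a_0}N^{-33/d}.\tag{19}$$

We also need the burst to be small. By (18), the $E_i$ are nonincreasing. Hence $W_i^2\le K\Lambda_i^2\le KE_{i-1}\le KN^{-6/d}$. All vectors $X_p,G_p$ in the free blocks of the burst therefore have norm at most $KdN^{-3/d}$, which tends to zero as $N\to\infty$.

*Step 4: infinitely many bursts in the same coordinates.* A burst occupies
$$4\sum_id_i\le4(2.42\,d+s)\le11.7\,d$$
real coordinates, because $s\le d/2$. The leading block and the background occupy $2d+2$ others. The total is at most $14d\le n$, and unused coordinates are set to zero.

Take bursts at times $N_1=N<N_2<\cdots$ with $N_{b+1}>3N_b$. Their time windows $[N_b/2,3N_b/2]$ are disjoint. Place them all in the same coordinates and add their free blocks. Let $t$ be formed, as in Lemma 3.3, from the background sequence and all the peaks.

At any node at most one burst is nonzero. So the kernel of the sum of the bursts equals the sum of their kernels, unless $k$ and $j$ lie in the windows of two different bursts. In that case there is the additional term
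$$-\langle G_p,X_q\rangle-\langle G_q,X_p\rangle+2\ell^{-1}\langle G_p,G_q\rangle,\tag{20}$$
formed from the burst coordinates only. By the last estimate of Step 3, we can choose each $N_b$ so large that (20) has absolute value at most $\pi_k$ whenever $j$ lies in window $b$ and $k$ lies in an earlier window.

Lemma 3.3, (16), (17), and the choice of the heights show that the full kernel is at least $\pi_k+\pi_j$ before (20) is added. It is therefore nonnegative, and Lemma 3.1 provides $F$.

All bursts vanish at time zero, so $\|x_0\|\le Kd$. Also $x_0\notin\mathcal S$, because $t_0>0$. Finally, (19) holds at every $N_b$, we have $r(x_k)\ge t_k/(1+\alpha)$, and $33/d\le528/n$. This proves the theorem with $a=a_0+1$. △

We now combine the two theorems.

**Corollary 3.1. (joint dependence on dimension and iteration number).** *The bounds (2) hold for every $n\ge1$. Moreover, there are $a_1,a_2,c,K>0$, depending only on $\alpha,\beta,\delta,\ell$, such that*
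$$c\,\big(N^{1/n}\log N\big)^{-a_1}\le\mathcal W(n,N)\le K\big(N^{1/n}\log N\big)^{-a_2}\qquad\text{for all }n\ge1,\ N\ge3.$$

**Proof.** Theorem 2.1 gives the first inequality in (2). The geometric mean of its two estimates gives the upper bound on $\mathcal W$.

The quantity $\mathcal W(n,N)$ is nondecreasing in $n$, since $C$ can be replaced by $C\times\{0\}$. For $n\ge112$, Theorem 3.1 and the inequality $\operatorname{dist}(x_0,\mathcal S)\le\|x_0\|$ give $\vartheta_n\le528/n$. If also $N\ge256$, apply that theorem in dimension $\min\{n,\max\{112,\lceil\log N\rceil\}\}$ to obtain
$$\mathcal W(n,N)\ge c(\log N)^{-a}N^{-528/n}.$$

For the remaining cases take $C=\mathbb R$, $f=0$, $F(x)=Lx/(2N)$, and $x_0=1$. Then $x_N\ge(1-1/(2N))^N\ge1/2$, so $\mathcal W(n,N)\ge\ell/(4N)$. This suffices for both assertions when $n<112$, and for the lower bound on $\mathcal W$ when $N<256$. △

**Remark 3.1. (the error measure of [10]).** For the bifunction (12), the first coordinate of $\arg\min_y[f(x,y)+\|y-x\|^2]$ is $2x^{(1)}/3$. The error measure used in the experiments of [10] is therefore at least $|x^{(1)}|/3$, and Theorem 3.1 holds for it as well. Constant parameters and exact steps are admissible in [10, Theorem 2.1]. So for no $\vartheta>0$ can that theorem be strengthened to a rate $O(k^{-\vartheta})$ valid in all dimensions. This remains true for a cocoercive $F$, even if the implied constant may depend on the problem.

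**Remark 3.2. (scope of the estimates).** For $\gamma L\le1/2$, the product $n\vartheta_n$ lies between two absolute positive constants, whatever the other parameters are. In particular, a smaller constant step does not change the order of the exponent. The constants in (2) have not been optimized, and the bound $528/n$ is informative only for large $n$. We do not determine whether $n\vartheta_n$ has a limit, and Theorem 2.1 makes no claim for variable parameters.

## References

[1] Beretta, G., Cesari, T., Colomboni, R., Paudice, A.: A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980 (2026)

[2] Brézis, H., Lions, P.-L.: Produits infinis de résolvantes. Israel J. Math. 29, 329–345 (1978)

[3] Cai, Y., Oikonomou, A., Zheng, W.: Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228 (2022)

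[4] Golowich, N., Pattathil, S., Daskalakis, C., Ozdaglar, A.: Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. In: Proc. COLT, PMLR 125 (2020)

[5] Gorbunov, E., Loizou, N., Gidel, G.: Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity. In: Proc. AISTATS, PMLR 151 (2022)

[6] Kirszbraun, M.D.: Über die zusammenziehende und Lipschitzsche Transformationen. Fund. Math. 22, 77–108 (1934)

[7] Kohlenbach, U., Leuştean, L., Nicolae, A.: Quantitative results on Fejér monotone sequences. Commun. Contemp. Math. 20, 1750015 (2018)

[8] Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Matekon 13, 35–49 (1977)

[9] Martinet, B.: Régularisation d'inéquations variationnelles par approximations successives. Rev. Française Informat. Recherche Opérationnelle 4, 154–158 (1970)

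[10] Mordukhovich, B.S., Panicucci, B., Pappalardo, M., Passacantando, M.: Hybrid proximal methods for equilibrium problems. Optim. Lett. 6, 1535–1550 (2012)

[11] Nadezhkina, N., Takahashi, W.: Weak convergence theorem by an extragradient method for nonexpansive mappings and monotone mappings. J. Optim. Theory Appl. 128, 191–201 (2006)

[12] Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. 14, 877–898 (1976)

[13] Ryu, E.K., Taylor, A.B., Bergeling, C., Giselsson, P.: Operator splitting performance estimation: tight contraction factors and optimal parameter selection. SIAM J. Optim. 30, 2251–2271 (2020)
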